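# Break Point Detection for Functional Covariance without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recorded trajectories often contain bursts of very large amplitude, and tests for a change in their covariance function are sensitive to such bursts. Jiao, Frostig and Ombao obtained the null limit of the fully functional cumulative sum (CUSUM) statistic under eight moments. General Hilbert space theory lowers this to four. We drop the moment assumption and measure serial dependence in a bounded metric. We show that the Brownian bridge limit then holds if and only if the long-run variance of the tensor squares of the curves is finite. Otherwise the statistic diverges under the null hypothesis. In both cases, a randomized block permutation test based on the same statistic has asymptotically exact size, provided that this long-run variance is not zero. The test is consistent under two moments and attains the optimal detection rate under $q\in(2,4]$ moments, without knowledge of $q$.

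## 1 Introduction

A brain signal cut into epochs is a sequence of curves, and an event such as a stroke may change their covariance while leaving their mean unchanged. Jiao, Frostig and Ombao (2020), henceforth JFO, detect such a change with the CUSUM statistic $T_N$ of the tensor squares of the curves. Their Theorem 1 states that, in the absence of a break,

$$T_N\overset{\mathcal D}\to \mathcal L:=\sup_{0\le\theta\le1}\sum_{d\ge1}\rho_dB_d^2(\theta). \tag{1.1}$$

Here the $B_d$ are independent Brownian bridges and the $\rho_d$ are the eigenvalues of a long-run covariance operator. The curves are assumed to be $L^8$-$m$-approximable in the sense of Hörmann and Kokoszka (2010). In their application, JFO transform the recordings and remove outlying epochs before testing. This raises the question of how far the theory depends on light tails.

Fully functional tests for the mean were developed by Sharipov et al. (2016) and Aue et al. (2018). The invariance principles of Dedecker and Merlevède (2003) and Jirak (2013), applied to tensor squares, give (1.1) under $L^4$-$m$-approximability. For covariance functions, Sharipov and Wendler (2020) justify a sequential block bootstrap under more than eight moments, and Horváth et al. (2022) treat weighted statistics. The recent tests of Kirch et al. (2026) require more than two moments of the summands, which here means more than four moments of the curves. These results give sufficient conditions for Gaussian limits, and none covers infinite fourth moments.

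For independent scalar data in a stable domain of attraction, Aue et al. (2008) showed that the permutation law of the CUSUM has a random limit. Cavaliere and Georgiev (2020) explained why the permutation test remains valid, and Berkes et al. (2011) restored a Gaussian limit by trimming. Block permutations for dependent data with light tails are due to Kirch (2007). Canay et al. (2017) study randomization tests under approximate symmetry. We know of no result that calibrates the untrimmed covariance CUSUM for dependent curves with arbitrary tails.

Our contributions are the following.

- We replace the hypothesis of JFO's Theorem 1 by a dependence condition that involves no moments. Under it, we give a necessary and sufficient condition for (1.1). The sufficiency part covers processes that have four moments but are not $L^4$-$m$-approximable.
- We give critical values for $T_N$ with asymptotically exact size whether or not (1.1) holds. They require neither regular variation nor estimated eigenvalues. They involve a vanishing random tolerance, which we show cannot be omitted.
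- We prove consistency under two moments, and rate optimality under $q\in(2,4]$ moments.

The proofs rest on the identity $\langle y\otimes y,z\otimes z\rangle=\langle y,z\rangle^2\ge0$, which prevents large tensor squares from cancelling each other. Positivity plays a role here similar to that of association in Newman (1980) and Newman and Wright (1981), but no association is assumed.

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 Preliminaries

Curves belong to $H=L^2(\mathcal T)$. Kernels belong to $\mathcal S=L^2(\mathcal T\times\mathcal T)$, identified with the Hilbert–Schmidt operators on $H$. Both norms are written $\|\cdot\|$. For random elements, put $\|U\|_q=(E\|U\|^q)^{1/q}$, $\operatorname{cov}(U,V)=E\langle U-EU,V-EV\rangle$ and $\operatorname{var}U=\operatorname{cov}(U,U)$. Covariance operators are written $\operatorname{Cov}$. For $y,z\in H$, let

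$$y^\otimes=y\otimes y,\qquad y^{[u]}=y\min(1,u/\|y\|),\qquad d(y,z)=\min(\|y-z\|,1).$$

The map $y\mapsto y^{[u]}$ is 1-Lipschitz. Also $\|y^\otimes\|=\|y\|^2$ and $\|y^\otimes-z^\otimes\|\le\|y-z\|(\|y\|+\|z\|)$. The cone $\mathcal S_+$ of nonnegative operators contains every $y^\otimes$, and

$$\langle A,B\rangle\ge0,\qquad \|A\|\le\|A+B\|\qquad(A,B\in\mathcal S_+). \tag{2.1}$$

For an array $U=(U_1,\dots,U_N)$, define the seminorm

$$M(U)=\max_{k\le N}\Big\|\sum_{i\le k}U_i-\frac kN\sum_{i\le N}U_i\Big\|.$$

For any constant $a$, and any index intervals $I,I'$ of equal length,

$$M(U)\le\sum_i\|U_i\|,\qquad M(U)\le2\max_k\Big\|\sum_{i\le k}(U_i-a)\Big\|,\qquad \Big\|\sum_IU_i-\sum_{I'}U_i\Big\|\le4M(U). \tag{2.2}$$

Given curves $Y_1,\dots,Y_N$ with average $\bar Y$, the statistic of JFO is

$$T_N=N^{-1}M(\widehat X)^2,\qquad \widehat X_i=(Y_i-\bar Y)^\otimes .$$

## 3 Main results

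### 3.1 The null limit of the detector

As in JFO, the null hypothesis $H_0$ is that $Y_i=f(\epsilon_i,\epsilon_{i-1},\dots)$ for a measurable $f$ and i.i.d. innovations $\epsilon_i$. Let

$$Y_{i,m}=f(\epsilon_i,\dots,\epsilon_{i-m+1},\epsilon^{(i)}_{i-m},\epsilon^{(i)}_{i-m-1},\dots),$$

where the sequences $\epsilon^{(i)}$ are independent copies of $\epsilon$.

**Assumption 1.** $\ \sum_{m\ge1}\|d(Y_0,Y_{0,m})\|_4<\infty$.

This is $L^4$-$m$-approximability with the distance capped at one and the moment condition deleted. It is therefore implied by the assumption of JFO.

Put $\nu_0=1$ and $\nu_m=\sup_{j\ge m}\|d(Y_0,Y_{0,j})\|_4$. For $j\ge m$, compare both $Y_0$ and $Y_{0,j}$ with a version of $Y_{0,m}$ built from fresh copies. This gives $\nu_m\le2\|d(Y_0,Y_{0,m})\|_4$. Hence $\nu_m$ is nonincreasing and summable, and $m\nu_m\to0$.

If $E\|Y_0\|^4<\infty$, let $\mu=EY_0$, $X_i=(Y_i-\mu)^\otimes$ and

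$$c_h=\operatorname{cov}(X_0,X_h),\qquad v=\sum_{h\in\mathbb Z}c_h .$$

Lemma 1 below shows that the negative parts of the $c_h$ are summable. Thus $v=\lim n^{-1}\operatorname{var}(\sum_{i\le n}X_i)$ exists in $[0,\infty]$. If $E\|Y_0\|^4=\infty$, set $v=\infty$.

**Theorem 1.** *Suppose that $H_0$ and Assumption 1 hold.*

*(a) If $v<\infty$, then $LC_X=\sum_h\operatorname{Cov}(X_0,X_h)$ converges in the weak operator topology to a nonnegative operator whose eigenvalues satisfy $\sum_d\rho_d=v$. The process $N^{-1/2}\sum_{i\le N\theta}(X_i-EX_0)$ converges weakly to a Brownian motion with covariance $LC_X$, and (1.1) holds.*

*(b) If $v=\infty$, then $T_N\to\infty$ in probability.*

**Remark 1.** Under Assumption 1, the limit (1.1) thus holds whenever the eigenvalue sum that it requires is finite. In every other case $T_N$ has no tight subsequence. In particular, four moments are necessary for (1.1).

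### 3.2 Selection of the critical value

Split the sample into $K=K_N\ge2$ consecutive blocks of length $b=\lfloor N/K\rfloor$, followed by a remainder. For a permutation $\pi$ of the $K$ blocks, let $T_N^\pi$ be the statistic of the rearranged sample. The remainder stays at the end. Choose a tolerance $\delta=\delta_N\in(0,1]$ and define

$$p_N=P^*\big(T_N^\pi e^{\delta U'}\ge T_Ne^{\delta U}\big). \tag{3.1}$$

Here $\pi$ is a uniform permutation, $U$ and $U'$ are uniform on $[0,1]$, and the three are independent of each other and of the data. The probability $P^*$ is conditional on the data and on $U$. We reject $H_0$ when $p_N\le\alpha$.

**Assumption 2.** There are integers $\ell=\ell_N\ge1$ such that $N\nu_\ell^4\to0$ and $\omega_N:=K\ell/\sqrt N=o(\delta_N)$.

Since $m\nu_m\to0$, one can always take $\ell=o(N^{1/4})$. So $K=O(\delta_NN^{1/4})$ satisfies Assumption 2 for every process obeying Assumption 1. One such choice is $K\sim N^{1/5}$, $\delta_N=N^{-1/20}$.

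**Theorem 2.** *Suppose that $H_0$ and Assumptions 1 and 2 hold, and that $0<v\le\infty$.*

*(a) There is a sample with $K$ i.i.d. blocks and an independent remainder whose statistics $\widetilde T_N^\pi$ satisfy $T_N^\pi/\widetilde T_N^\pi=1+O_P(\omega_N)$. This holds both for the identity permutation and for uniform $\pi$.*

*(b) $P(p_N\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*(c) If $v<\infty$ and $K\to\infty$, the conditional law of $T_N^\pi$ given the data converges weakly, in probability, to the law of $\mathcal L$.*

**Remark 2.** Part (b) applies to arbitrary tails. The only excluded case is $v=0$, in which $\mathcal L=0$. By part (c), when (1.1) holds and $\delta_N\to0$, the procedure recovers the null law of JFO without choosing a number of eigenvalues.

**Remark 3.** In practice one draws $B$ pairs $(\pi,U')$ and counts how often the inequality in (3.1) holds. By (b), this count is asymptotically uniform on $\{0,\dots,B\}$. The nonrandomized value $P^*(e^\delta T_N^\pi\ge T_N)$ is at least $p_N$, so it also controls the size.

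The tolerance cannot be omitted.

**Proposition 1.** *Let $K\to\infty$ with $K=o(\sqrt N)$. There is a fixed 1-dependent process satisfying $H_0$, Assumption 1 and $v=\infty$, for which $P^*(T_N^\pi\ge T_N)\to0$ in probability along a subsequence.*

### 3.3 Behavior under a break

Under $H_a$, the curves are generated by $f_1$ up to time $k^*=\lfloor N\theta^*\rfloor$ and by $f_2$ afterwards, with $\theta^*\in(0,1)$ fixed. The two stationary sequences $Y^{(1)},Y^{(2)}$ have a common mean, and $\Delta_c$ is the difference of their covariance functions.

**Theorem 3.** *Let $K\to\infty$ and $K=o(\sqrt N)$. Under $H_a$, $p_N\to0$ in probability in each of the following cases.*

*(a) The maps $f_1,f_2$ are fixed, $E\|Y_0^{(g)}\|^2<\infty$ for $g=1,2$, and $\Delta_c\ne0$.*

*(b) The maps may depend on $N$, and for some $q\in(2,4]$,*

$$\sup_{N,g}\Big\{\|Y_0^{(g)}\|_q+\sum_m\|Y_0^{(g)}-Y^{(g)}_{0,m}\|_q\Big\}<\infty,\qquad N^{1-2/q}\|\Delta_c\|\to\infty .$$

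**Remark 4.** No test improves on the rate in (b). Let the $Y_i$ be independent standard normal multiples of a unit vector. After $k^*$, multiply each curve by $N^{1/q}$, independently with probability $\eta/N$, where $\eta\le1$. The $q$th moments stay bounded and $\|\Delta_c\|\sim\eta N^{2/q-1}$. The law of the sample changes by at most $\eta$ in total variation.

## 4 Examples

**Heavy tails.** Every function of finitely many consecutive innovations satisfies Assumption 1. So does every process with $E\|Y_0-Y_{0,m}\|^\eta=O(r^m)$ for some $\eta,r\in(0,1)$, because $d(y,z)^4\le\|y-z\|^\eta$. This includes the autoregression $Y_i=\Psi Y_{i-1}+\epsilon_i$ with operator norm $\|\Psi\|<1$ and $E\|\epsilon_0\|^\eta<\infty$. In these cases one can take $\ell=O(\log N)$.

**A Gaussian limit beyond $L^4$-$m$-approximability.** Let $(e_j)$ be orthonormal. Let $s_{j,i}\in\{-1,0,1\}$ be independent and symmetric, with $P(s_{j,i}\neq0)=p_j=2^{-8j}$. Choose $a_j$ with $a_j^4p_j=j^{-2}$, and set

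$$Y_i=\sum_{j\ge1}a_j(s_{j,i}+s_{j,i-2^j})e_j .$$

Then $\nu_m=O(m^{-2})$, the fourth moment is finite, and all higher moments are infinite. For $h\neq0$ we have $c_h=j^{-2}(1-p_j)$ if $|h|=2^j$, and $c_h=0$ otherwise. Hence $0<v<\infty$, and (1.1) holds by Theorem 1.

This process is not $L^4$-$m$-approximable in any representation, since that would force $c_h=o(1/h)$. Hannan's condition for $(X_i)$ also fails in the filtration of the innovations, because the martingale projection at lag $2^j$ has norm at least of order $1/j$.

## 5 Conclusion and Future Work

Under a moment-free dependence condition, one number $v$ decides whether the covariance CUSUM has its classical limit, and one test has the correct asymptotic size on both sides of this dichotomy. The results are asymptotic and concern a fixed null process. We have not studied finite-sample choices of $K$ and $\delta$. We also do not know whether the exponent four in Assumption 1 can be lowered.

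## Supplementary material: proofs

Below, $c$ denotes constants that do not depend on $N$, on lags or on truncation levels. Let $\eta_i$ consist of $\epsilon_i$ and the copies used in $(Y_{i,m})_m$. The $\eta_i$ are i.i.d. Put $\mathcal F_i=\sigma(\eta_j:j\le i)$.

### S.1 Auxiliary results

**Lemma 1.** *Let $U,V,V'$ be $H$-valued with four moments, where $V'$ has the law of $V$ and is independent of $U$. Let $F,G:H\to\mathcal S_+$ satisfy $\|F(y)\|,\|G(y)\|\le\|y\|^2$ and $\|G(y)-G(z)\|\le2\|y-z\|(\|y\|+\|z\|)$. Then*

$$\operatorname{cov}(F(U),G(V))\ge-2\|U\|_{8/3}^2\,\big\|1+\|V\|\big\|_{8/3}^2\,\|d(V,V')\|_4 .$$

*Proof.* For $A\in\mathcal S_+$,

$$\langle A,G(y)-G(z)\rangle\ge-2\|A\|(1+\|z\|)^2d(y,z).$$

If $\|y-z\|\le1$, this follows from the Lipschitz bound. Otherwise it follows by discarding $\langle A,G(y)\rangle\ge0$. The covariance equals $E\langle F(U),G(V)-G(V')\rangle$. Apply Hölder's inequality with exponents $4/3$ and $4$, and use the independence of $U$ and $V'$. ∎

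Taking $U=Y_0-\mu$, $V=Y_h-\mu$ and $V'=Y_{h,h}-\mu$ gives $c_h\ge-c\nu_{|h|}$ whenever four moments exist.

**Lemma 2.** *(a) Let $U_i=g(\eta_i,\eta_{i-1},\dots)$ take values in a Hilbert space. Suppose that $\|E(U_h|\mathcal F_0)-EU_0\|_2\le a_h$ for $h\ge0$, with $a_h$ nonincreasing. Then*

$$\Big\|\max_{k\le N}\Big\|\sum_{i\le k}(U_i-EU_0)\Big\|\Big\|_2\le c\sqrt N\sum_{h\ge0}\frac{a_h}{\sqrt{h+1}} .$$

*(b) For $U_i=Y_i^{[u]}$ with $u\le\infty$, the left side is at most $c\sqrt N(1+\|U_0\|_4)$.*

*Proof.* Part (a) is the standard projection argument going back to Hannan (1973). Let $\Pi_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$ and write $U_i-EU_0=\sum_{h\ge0}\Pi_{i-h}U_i$. Doob's inequality gives the bound $2\sqrt N\sum_h\|\Pi_0U_h\|_2$. Since $\sum_{h\ge l}\|\Pi_0U_h\|_2^2\le a_l^2$, the Cauchy–Schwarz inequality on dyadic ranges of $h$ proves (a).

For (b), note that $\|Y_h^{[u]}-Y_{h,h}^{[u]}\|\le d(Y_h,Y_{h,h})(1+\|Y_h^{[u]}\|+\|Y^{[u]}_{h,h}\|)$. So we may take $a_h=\nu_h(1+2\|U_0\|_4)$. ∎

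Expanding $\widehat X_i$ around any $a\in H$ and using (2.2) gives

$$\big|M(\widehat X)-M((Y-a)^\otimes)\big|\le\frac4N\max_{k\le N}\Big\|\sum_{i\le k}(Y_i-a)\Big\|^2. \tag{S.1}$$

We use one published limit theorem (Dedecker and Merlevède, 2003; Jirak, 2013). Let $U_i$ be a Bernoulli shift in a separable Hilbert space, with $\|U_0\|_2<\infty$ and $\sum_m\|U_0-U_{0,m}\|_2<\infty$. Then $N^{-1/2}\sum_{i\le N\theta}(U_i-EU_0)$ converges weakly to a Brownian motion. Its covariance is the trace norm limit of $n^{-1}\operatorname{Cov}(\sum_{i\le n}U_i)$.

### S.2 Proof of Theorem 1(a)

We may assume $\mu=0$. By (S.1) and Lemma 2(b), $M(\widehat X)-M(X)=O_P(1)$. So (1.1) follows from the invariance principle for $X$ and the continuous mapping theorem.

For $u\ge1$, put $P_i=(Y_i^{[u]})^\otimes$ and $Q_i=X_i-P_i$. Both lie in $\mathcal S_+$. Since $\|P_0-P_{0,m}\|_2\le4u^2\nu_m$, the invariance principle holds for $(P_i)$, with some covariance $\Lambda_u$.

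*Variance of the remainder.* Lemma 1 applies to all four pairings of $P$ and $Q$, and the four covariances add up to $c_h$. Therefore

$$-c\nu_{|h|}\le\operatorname{cov}(Q_0,Q_h)\le c_h+c\nu_{|h|}.$$

Both bounds are absolutely summable because $v<\infty$. As $u\to\infty$, we have $\|Q_0\|_2\to0$. Dominated convergence gives $w(u):=\sum_h|\operatorname{cov}(Q_0,Q_h)|\to0$, and $\operatorname{var}(\sum_{i\le n}Q_i)\le nw(u)$.

For centered $S,S'$, the trace norm of $\operatorname{Cov}S-\operatorname{Cov}S'$ is at most $\|S-S'\|_2(\|S\|_2+\|S'\|_2)$. Hence $n^{-1}\operatorname{Cov}(\sum_{i\le n}X_i)$ converges in trace norm to an operator $\Lambda$ with trace $v$, and $\Lambda_u\to\Lambda$ in trace norm.

For $A,B\in\mathcal S_+$ of norm one, apply Lemma 1 with $F(y)=\langle A,y^\otimes\rangle B$. It shows that the numbers $\operatorname{cov}(\langle A,X_0\rangle,\langle B,X_h\rangle)$ have summable negative parts. Their Cesàro sums converge to $\langle A,\Lambda B\rangle$, so the series converges absolutely to that limit. The cone $\mathcal S_+$ spans the symmetric kernels, and hence $\Lambda=LC_X$.

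*Maximum of the remainder.* Let $s=\lceil\sqrt N\rceil$ and $J=\lceil N/s\rceil$. Let $Z_1,\dots,Z_J$ be the sums of $Q_i$ over consecutive blocks of length $s$. By (2.1), an incomplete block sum has norm at most that of the full block sum. Thus

$$\max_{k\le N}\Big\|\sum_{i\le k}(Q_i-EQ_0)\Big\|\le3\max_{j\le J}\Big\|\sum_{l\le j}(Z_l-EZ_1)\Big\|+2s\|EQ_0\|. \tag{S.2}$$

In block $j$, replace all innovations preceding block $j-1$ by an independent copy, using one copy for each $j$. Denote the resulting quantities by $Y_i^\circ$ and $Z_j^\circ$. Outside an event of probability at most $Js\nu_s^4\to0$, all $\|Y_i-Y_i^\circ\|$ are at most one. In that case

$$\sum_j\|Z_j-Z_j^\circ\|\le2\sum_i(1+\|Y_i\|)^2d(Y_i,Y_i^\circ).$$

The right side has mean $O(N\nu_s)=o(\sqrt N)$.

The $Z_j^\circ$ with odd $j$ are i.i.d. copies of $Z_1$, as are those with even $j$. By Doob's inequality, the maximum of their centered partial sums has $L^2$ norm at most $c\sqrt{Nw(u)}$. Also $\|EQ_0\|\to0$ as $u\to\infty$.

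So (S.2), divided by $\sqrt N$, tends to zero in probability when first $N\to\infty$ and then $u\to\infty$. Brownian motions whose covariances converge in trace norm converge weakly. The invariance principle for $X$ follows. ∎

### S.3 A lower bound for the CUSUM, and proof of Theorem 1(b)

Let $R_i=1+\|Y_i\|$. Choose $\tau=\tau_N\ge1$ with $E\min(R_0/\tau,1)^4=N^{-1/2}$. Put

$$\xi_i=\min(R_i,\tau),\qquad \sigma=\|\xi_0\|_4^2\ge1,\qquad G=\max_{i\le N}\|Y_i\|,\qquad M=M(\widehat X).$$

Then $\tau\to\infty$, $\sigma^2\to ER_0^4\le\infty$, and

$$\tau^2=\sigma N^{1/4},\quad P(R_0>\tau)\le N^{-1/2},\quad P(R_0>\tau/2)\le16N^{-1/2},\quad \|\min(R_0,u)\|_4\le uN^{-1/8}\ \ (u\ge\tau). \tag{S.3}$$

**Lemma 3.** *With probability tending to one, $G\le6\tau+4\sqrt M$.*

*Proof.* With probability tending to one, at most $N/4$ of the $\|Y_i\|$ exceed $\tau$. Then $\|\bar Y\|\le\tau+G/4$. The largest of the numbers $\|Y_i-\bar Y\|$ is at least $3G/4-\tau$, and the smallest is at most $2\tau+G/4$. By (2.2) their squares differ by at most $4M$. Hence $G/2-3\tau\le2\sqrt M$. ∎

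The next bound is the main step in Theorems 1(b) and 2.

**Lemma 4.** *Let $v>0$. Put $\kappa=1$ if $ER_0^4=\infty$, and $\kappa=v/ER_0^4\in(0,\infty]$ otherwise. There is an absolute constant $c_0$ such that, for every $\lambda>0$,*

$$\limsup_N P(M\le\lambda\sigma\sqrt N)\le c_0\lambda^2/\kappa .$$

*Proof.* Let $x=\lambda\sigma\sqrt N$, $u=5\sqrt x$ and $\beta=uN^{-1/8}$. We have $\tau=o(u)$, and $\beta\ge1$ for large $N$. By Lemma 3, $P(M\le x,\,G>u)\to0$.

Let $r_m=m\nu_m+\sum_{h>m}\nu_h$, which tends to zero. By a diagonal argument, choose $m=m_N\to\infty$ with

$$m=o(N^{1/4}),\qquad N^{1/4}r_m/m\to0. \tag{S.4}$$

In particular $N\nu_m^4\to0$.

*Step 1: deterministic centering.* Let $a=EY_0^{[u]}$. By (S.3),

$$\|Y_0^{[u]}\|_4\le\beta,\qquad \|a\|\le E\xi_0+uN^{-1/2}=E\xi_0+o(\sqrt\sigma). \tag{S.5}$$

On $\{G\le u\}$, (S.1) and Lemma 2(b) give $M-M((Y-a)^\otimes)=O_P(\beta^2)=o_P(x)$.

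*Step 2: reduction to $m$-dependence.* Set

$$W_i=Y_{i,m}^{[2u]}-a,\qquad e_i=(Y_i-Y_{i,m})^{[1]},\qquad U_i=(W_i+e_i)^\otimes-W_i^\otimes .$$

With probability tending to one, $\|Y_i-Y_{i,m}\|\le1$ for all $i\le N$. If also $G\le u$, then $(Y_i-a)^\otimes=W_i^\otimes+U_i$.

Since $\|W_0\|_4\le3\beta$, we have $\|U_0\|_2\le c\beta\nu_m$. For $h\ge m$, replace $(\eta_j)_{j\le0}$ by independent copies. This leaves $W_h$ unchanged and changes $e_h$ by at most $2\nu_h$ in $L^4$. So Lemma 2(a) applies with $a_h=c\beta\nu_{\max(h,m)}$. Using $\sqrt x\ge\sqrt\lambda N^{1/4}$ and (S.4), we obtain

$$M(U)=O_P\big(\sqrt N\beta r_m/\sqrt m\big)=O_P\big(xN^{1/8}r_m/\sqrt m\big)=o_P(x).$$

It therefore suffices to bound $P(M(W^\otimes)\le2x)$.

*Step 3: truncated block sums.* Let $P_i=(W_i^{[\tau]})^\otimes$. Let $A_j$ and $B_j$ be the sums of $P_i$ and of $W_i^\otimes-P_i$, respectively, over $(j-1)m<i\le jm$. Both lie in $\mathcal S_+$. Define

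$$B_j'=B_j\mathbb 1\{\|B_j\|\le9x\},\qquad Z_j=A_j+B_j'.$$

For large $N$ we have $\|A_j\|\le m\tau^2\le x$, so $\|Z_j\|\le10x$. Also $\|a\|\le2\sqrt\sigma\le\tau/2$, so (S.3) gives

$$q:=P(B_1\ne0)\le16mN^{-1/2}\to0 .$$

Consider the event $\mathcal E=\{M(W^\otimes)\le2x,\ B_1=0\}$. On it, (2.1) and (2.2) give $\|B_j\|\le\|A_j+B_j\|\le\|A_1\|+8x\le9x$ for all $j\le N/m$. So on $\mathcal E$ the $Z_j$ are the actual block sums of $W_i^\otimes$.

*Step 4: the blocks have a large long-run variance.* The sequence $(Z_j)$ is 1-dependent. Put $V=\sum_{|l|\le1}\operatorname{cov}(Z_1,Z_{1+l})$. We claim that

$$\liminf_N V/(m\sigma^2)\ge\kappa. \tag{S.6}$$

The terms involving only $A$ contribute $mL_N$, where $L_N=\sum_{|h|<m}\operatorname{cov}(P_0,P_h)$. For the other terms, use (2.1) and $\|EB_1'\|\le\sqrt q\,\|B_1'\|_2$. Once $q\le1/6$,

$$V\ge mL_N-6\sqrt q\,\|EA_1\|\,\|B_1'\|_2+(1-3q)\|B_1'\|_2^2\ge mL_N-18q\|EA_1\|^2 .$$

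Here $\|EA_1\|\le9m\sigma$, so $q\|EA_1\|^2=O(m^3N^{-1/2}\sigma^2)=o(m\sigma^2)$. It remains to bound $L_N$.

For $1\le h<m$, apply Lemma 1 to $W_0^{[\tau]}$, $W_h^{[\tau]}$ and $(Y_{h,h}^{[2u]}-a)^{[\tau]}$. The last variable is independent of the first, and its $d$-distance from the second is at most $2\nu_h$ in $L^4$. Hence

$$\operatorname{cov}(P_0,P_h)\ge-4\nu_h\big\|1+\|W_0^{[\tau]}\|\big\|_{8/3}^4. \tag{S.7}$$

Suppose first that $ER_0^4=\infty$, so that $\sigma\to\infty$. For every fixed $t$,

$$\|\xi_0\|_{8/3}\le t+\sqrt\sigma\,P(R_0>t)^{1/8}.$$

Thus $\|\xi_0\|_{8/3}=o(\sqrt\sigma)$, and $\|a\|=o(\sqrt\sigma)$ by (S.5). The variable $\|W_0^{[\tau]}\|$ differs by at most $1+\|a\|$ from $\min(1+\|Y_{0,m}\|,\tau)$, which has the law of $\xi_0$. Consequently $\operatorname{var}P_0=(1+o(1))\sigma^2$, and the fourth power in (S.7) is $o(\sigma^2)$. This gives $L_N\ge(1-o(1))\sigma^2$.

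Suppose next that $ER_0^4<\infty$. Then $a\to\mu$, and $W_h^{[\tau]}\to Y_h-\mu$ in $L^4$ by uniform integrability. So $\operatorname{cov}(P_0,P_h)\to c_h$ for each $h$. By (S.7) and Fatou's lemma, $\liminf L_N\ge v$. This proves (S.6) in both cases.

*Step 5: a small-ball bound.* We adapt the stopping argument behind Kolmogorov's converse maximal inequality. Let $J=\lfloor(N/m-1)/2\rfloor$ and $D_j=Z_j-Z_{j+J+1}$ for $1\le j\le J$.

Let $\zeta_j$ collect the $\eta_i$ of block $j$. The pairs $\chi_j=(\zeta_j,\zeta_{j+J+1})$, $0\le j\le J$, are i.i.d., and $D_j=g(\chi_{j-1},\chi_j)$ for a function $g$ with mean zero and $\|g\|\le20x$. Put $\gamma(\cdot)=Eg(\cdot,\chi_1)$ and

$$d_j=D_j-\gamma(\chi_{j-1})+\gamma(\chi_j).$$

These are 1-dependent martingale differences with $\|d_j\|\le60x$ and

$$E\|d_j\|^2=\operatorname{var}D_1+2\operatorname{cov}(D_1,D_2)=2V.$$

On $\mathcal E$, (2.2) bounds the partial sums of the $D_j$ by $8x$, and hence those of the $d_j$ by $48x$.

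Let $t$ be the first $k$ with $\|\sum_{j\le k}d_j\|>48x$, or $t=J$ if there is none. Optional stopping gives $E\sum_{j\le t}\|d_j\|^2\le(108x)^2$. On $\mathcal E$ we have $t=J$. By the inequalities of Markov and Chebyshev,

$$P(\mathcal E)\le P\Big(\sum_{j\le t}\|d_j\|^2\ge JV\Big)+P\Big(\sum_{j\le J}\|d_j\|^2<JV\Big)\le\frac{(108^2+6\cdot60^2)x^2}{JV}.$$

Since $J\sim N/(2m)$ and $q\to0$, the lemma follows from (S.6). ∎

*Proof of Theorem 1(b).* If $ER_0^4=\infty$, then $\sigma\to\infty$, and Lemma 4 gives $\sigma^2/T_N=O_P(1)$. If $ER_0^4<\infty$ and $v=\infty$, then $\kappa=\infty$, so $P(T_N\le\lambda^2)\to0$ for every $\lambda$. ∎

### S.4 Proof of Theorem 2

**(a)** Put $\Gamma=\sigma\sqrt N+G^2$. Lemmas 3 and 4 give $\Gamma=O_P(M)$.

Regard the remainder as block $K+1$. In each block, replace all earlier innovations by an independent copy, using one copy per block. The resulting sample $\widetilde Y$ has $K$ i.i.d. blocks and an independent remainder. Quantities computed from it carry a tilde. If $i$ is at position $h$ in its block, then $(Y_i,\widetilde Y_i)$ has the law of $(Y_0,Y_{0,h})$. Each position occurs at most $K+1$ times.

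Write $D_i=\|Y_i-\widetilde Y_i\|$, $d_i=\min(D_i,1)$ and $S_i=\|Y_i\|+\|\widetilde Y_i\|$. Let $I$ be the set of indices at positions at most $\ell$, so that $|I|\le(K+1)\ell=o(\sqrt N)$. By (S.3) and Assumption 2, with probability tending to one,

$$R_i,\widetilde R_i\le\tau\quad(i\in I),\qquad D_i\le1\quad(i\notin I).$$

We work on this event. Off $I$ we have $S_i\le2R_i\le2\xi_i+2G\mathbb 1\{R_i>\tau\}$. Taking expectations of the sums below, and using Hölder's inequality and $\sum\nu_h<\infty$, we obtain

$$\sum_iD_i\le\sum_I(\xi_i+\tilde\xi_i)+\sum_id_i=O_P(K\ell\sqrt\sigma),$$

$$\sum_iD_iS_i\le\sum_I(\xi_i+\tilde\xi_i)^2+2\sum_id_i\xi_i+2G\sum_id_i\mathbb 1\{R_i>\tau\}=O_P(K\ell\sigma+KN^{-3/8}G), \tag{S.8}$$

$$\bar S\le\frac1N\sum_i(2R_i+D_i)=O_P(\sqrt\sigma+GN^{-1/2}).$$

Bars denote averages. The centered tensor squares of the two samples differ at index $i$ by at most $(D_i+\bar D)(S_i+\bar S)$. Let $M^\pi=(NT_N^\pi)^{1/2}$. By (2.2),

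$$\max_\pi|M^\pi-\widetilde M^\pi|\le\sum_iD_iS_i+3\bar S\sum_iD_i=O_P\big(\omega_N\{\sigma\sqrt N+N^{1/8}G+\sqrt\sigma G\}\big)=O_P(\omega_N\Gamma). \tag{S.9}$$

As $\Gamma=O_P(M)$, this proves (a) for the identity permutation, and shows that $\Gamma=O_P(\widetilde M)$.

On our event $|G-\widetilde G|\le\tau$, so $\Gamma$ and $\widetilde\Gamma$ agree within a factor of three. For uniform $\pi$, the pair $(\widetilde\Gamma,\widetilde M^\pi)$ has the law of $(\widetilde\Gamma,\widetilde M)$. Thus $\Gamma=O_P(\widetilde M^\pi)$, and (S.9) proves (a) for uniform $\pi$.

**(b)** Let $\tilde p_N$ be (3.1) computed from $\widetilde Y$ with the same $U$. Given $\widetilde Y$, the law of $\widetilde T_N^\pi e^{\delta U'}$ has no atom except possibly at zero. The law of $\widetilde Y$ is invariant under block permutations. The probability integral transform therefore gives

$$\alpha-P(\widetilde T_N=0)\le P(\tilde p_N\le\alpha)\le\alpha,$$

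and $P(\widetilde T_N=0)\to0$. Since $\delta U'$ has density at most $1/\delta$,

$$E|p_N-\tilde p_N|\le E\min\Big\{1,\ \frac{|\log(T_N/\widetilde T_N)|+|\log(T_N^\pi/\widetilde T_N^\pi)|}{\delta}\Big\},$$

where the minimum is read as one if any statistic vanishes. The right side tends to zero by (a) and $\omega_N=o(\delta)$.

**(c)** Take $\mu=0$. Now $\Gamma=O_P(\sqrt N)$, so (S.8) and (S.9) are $o_P(\sqrt N)$. By Theorem 1(a), the normalized partial sums of $\widetilde Y_i^\otimes-EX_0$ converge to a Brownian motion. Sample centering changes $\widetilde M$ by $o_P(\sqrt N)$. By invariance, both facts also hold after a uniform block permutation.

Let $\pi,\pi'$ be independent uniform permutations. The two partial sum processes are jointly tight, with continuous limits. Partition $[0,1]$ into finitely many intervals $I_1,\dots,I_r$. Group the blocks by the pair $(I_j,I_l)$ containing their rescaled positions under $\pi$ and $\pi'$. Since $K\to\infty$, the group proportions tend to $|I_j||I_l|$ in probability.

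Given the permutations, the group sums are independent, and each has the law of a sum of consecutive blocks. They therefore converge to independent Gaussian elements with covariances $|I_j||I_l|LC_X$. The two limiting Brownian motions are thus jointly Gaussian with cross-covariance $\theta\theta'LC_X$. Their bridges are uncorrelated, hence independent.

So $(T_N^\pi,T_N^{\pi'})$ converges to two independent copies of $\mathcal L$. As in Hoeffding (1952), computing the mean and variance of $E^*\varphi(T_N^\pi)$ for bounded continuous $\varphi$ proves (c). ∎

### S.5 Proof of Proposition 1

*An auxiliary model.* Fix $p\in(0,1)$. Let $Y_i=\chi_ie_i+\chi_{i-1}e_{i-1}$, with $(e_i)$ orthonormal and $\chi_i$ i.i.d. Bernoulli$(p)$. The numbers $g_{ij}=\langle Y_i,Y_j\rangle^2$ vanish for $|i-j|>1$, and $g_{i,i+1}=\chi_i$. Centering changes each inner product by $O(1/N)$. Hence

$$NT_N^\pi=\max_k\sum_{i,j}w_iw_jg_{ij}+O(1),$$

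where $\theta=k/N$ and $w_i=\mathbb 1\{i\text{ is placed among the first }k\}-\theta$.

Write $\sum g_{ij}=S+2S'$, where $S$ comes from pairs within a block and $S'$ is the sum of the $\chi_i$ at block boundaries. Then $S/N$ has a positive limit and $S'/K\to p$, in probability. The choice $k=\lfloor N/2\rfloor$ gives

$$NT_N\ge S/4+S'/2-O(1).$$

Now let $\pi$ be uniform. Let $F_k$ be the part of $S$ contributed by rows $i$ placed among the first $k$. After $O(K)$ bounded modifications, the rearranged row contributions are 1-dependent and identically distributed. Therefore $\max_k|F_k-\theta S|=O_P(\sqrt N)$. Uniformly in $k$, the within-block pairs contribute

$$S/4-(\theta-\tfrac12)^2S+(1-2\theta)(F_k-\theta S)+O(1)\le S/4+O_P(1).$$

The boundary pairs contribute $2\sum\chi_iw_iw_{i+1}$, summed over the boundaries. For fixed $\theta$, this has mean $O(1)$ and variance $O(K)$, by sampling without replacement. It changes by $O(K\eta+1)$ when $\theta$ moves by $\eta$. Its maximum over $k$ is thus $o_P(K)$.

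It follows that $N(T_N^\pi-T_N)\le-pK/2+o_P(K)$, and so $P(T_N^\pi\ge T_N)\to0$.

*The fixed process.* Let $(e_{j,l})$ be orthonormal. With probability $p_j$, let $\epsilon_i=a_je_{j,l}$ with $l$ uniform on $\{1,\dots,n_j\}$. With the remaining probability, let $\epsilon_i=0$. Set $Y_i=\epsilon_i+\epsilon_{i-1}$. Starting from $p_1=1/4$, choose the parameters of level $j$ in the following order.

1. Take $N_j>N_{j-1}$ so that $P(T^\pi_{N_j}\ge T_{N_j})<1/j$ in the auxiliary model with $p=p_j$.
2. Take $n_j$ so that the level-$j$ directions among $\epsilon_0,\dots,\epsilon_{N_j}$ are distinct with probability at least $1-1/j$.
3. Take $a_j\ge p_j^{-1/4}$ so large that, after division by $a_j$, the lower levels cannot reverse any strict inequality $T_{N_j}^\pi<T_{N_j}$ of the auxiliary model. This is possible because the statistic is continuous and the model has finitely many configurations.
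4. Take $p_{j+1}\le p_j/2$ with $2(N_j+1)p_{j+1}<1/j$, so that higher levels appear with probability less than $1/j$.

Then $E\|Y_0\|^4=\infty$ and $E\,P^*(T_{N_j}^\pi\ge T_{N_j})\le3/j$. ∎

### S.6 Proof of Theorem 3

Take the common mean to be zero, and put $X_i=Y_i^\otimes$. The expectations $EX_i$ equal a constant plus $\Delta_c\mathbb 1\{i\le k^*\}$.

In the original order, the seminorm $M$ of the array $\mathbb 1\{i\le k^*\}$ is $k^*(N-k^*)/N$. After a uniform block permutation it is $o_P(N)$. Indeed, each fixed CUSUM coordinate has second moment $O(N^2/K)$, and adjacent coordinates differ by at most one.

It is therefore enough to prove, uniformly over deterministic $\pi$, that

$$\sum_i\|\widehat X_i-X_i\|+M^\pi(X-EX)=o_P(N\|\Delta_c\|), \tag{S.10}$$

where $M^\pi(\cdot)$ is the seminorm of the rearranged array. This gives $T_N^\pi/T_N\to0$ for uniform $\pi$, and hence $p_N\le P^*(eT_N^\pi\ge T_N)\to0$.

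The first term in (S.10) is $O_P(N\|\bar Y\|)$. For the second, cut the sample at the block boundaries and at $k^*$. This gives at most $K+2$ stationary pieces, each of length at most $b$ for large $N$.

**(a)** Bernoulli shifts are ergodic, so $\bar Y\to0$ in probability. By the $L^1$ ergodic theorem in $\mathcal S$, the maximal centered partial sum in each piece has expectation $o(b)$. Summing over the pieces proves (S.10).

**(b)** Here $\bar Y=O_P(N^{-1/2})$ by Lemma 2(a). Let $r=q/2\in(1,2]$. In both regimes, $\sum_m\|X_0-X_{0,m}\|_r$ is bounded uniformly in $N$. Making the pieces independent as in Section S.4 therefore changes $\sum_i X_i$, term by term, by a total of $O(K)=o(\sqrt N)$ in $L^1$.

Martingale differences in a Hilbert space satisfy

$$E\max_k\Big\|\sum_{i\le k}d_i\Big\|^r\le c\sum_iE\|d_i\|^r,$$

by Burkholder's inequality. Together with the projection decomposition in Lemma 2, this bounds the $r$th moment of the maximal centered partial sum in a piece of length $n$ by $cn$. Applying the same inequality to the independent piece totals, in the order $\pi$, gives $M^\pi(X-EX)=O_P(N^{2/q})$. Since $\sqrt N\le N^{2/q}=o(N\|\Delta_c\|)$, (S.10) follows. ∎

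## References

- Aue, A., Berkes, I. and Horváth, L. (2008). Selection from a stable box. *Bernoulli* 14.
- Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80.
- Berkes, I., Horváth, L. and Schauer, J. (2011). Asymptotics of trimmed CUSUM statistics. *Bernoulli* 17.
- Canay, I., Romano, J. and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.
- Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* 88.
- Dedecker, J. and Merlevède, F. (2003). The conditional central limit theorem in Hilbert spaces. *Stochastic Process. Appl.* 108.
- Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* 26.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
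- Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* 38.
- Horváth, L., Rice, G. and Zhao, Y. (2022). Change point analysis of covariance functions: a weighted cumulative sum approach. *J. Multivariate Anal.* 189.
- Jiao, S., Frostig, R. D. and Ombao, H. (2020). Break point detection for functional covariance. arXiv:2006.13887.
- Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. *Statist. Probab. Lett.* 83.
- Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. *J. Statist. Plann. Inference* 137.
- Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.
- Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.
- Newman, C. M. and Wright, A. L. (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* 9.
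- Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. *Canad. J. Statist.* 44.
- Sharipov, O. and Wendler, M. (2020). Bootstrapping covariance operators of functional time series. arXiv:1904.06721.
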